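# Convex planning models with a fixed number of sectors can be solved in parallel time subpolynomial in the horizon

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a sum of $T$ convex Lipschitz stage costs, each depending on two consecutive states in a cube of $\mathbb R^n$. For every fixed $n$ and $\eta>0$ we give a deterministic algorithm which, on $T$ processors with real arithmetic, reaches accuracy $\varepsilon$ in $T^\eta$ steps times a polylogarithmic factor in $T$, $1/\varepsilon$ and the bounds on the data. The power of the logarithm depends on $n$ and $\eta$. Only approximate values of the costs are used, and no smoothness, strict convexity or controllability is assumed. The interior-point bound for this class is of order $\sqrt T$. The result is applied to multisector planning models.

## 1. Introduction

Tołwiński [14] applied an adaptive precision conjugate-gradient method to a five-sector planning model of the Kendrick–Taylor type [5]. He found that the running time was most sensitive to the planning horizon. Each evaluation of the functional in such a method is a sweep over all $T$ periods. We ask how many sweeps are needed when the number of sectors is fixed and the horizon grows.

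Cutting-plane methods for the whole trajectory have a bound of about $T$ sweeps. Interior-point methods have a bound of about $\sqrt T$ iterations [9, 11], and their linear algebra can be done in parallel over time [15]. Nearly linear total work is possible [3, 4], but these methods also make at least order $\sqrt T$ successive iterations in their guarantees. Dynamic programming on a grid, and its dual variants [6], have bounds polynomial in $1/\varepsilon$. Overlapping decomposition in time is effective when the influence of boundary conditions decays [12]. For convex functions of $d$ variables without stage structure, about $\sqrt d$ rounds of polynomially many evaluations are necessary [2]. To our knowledge, no bound below $\sqrt T$ with polylogarithmic dependence on the accuracy was known for general convex stage costs in fixed dimension.

We prove that the exponent $1/2$ can be replaced by any positive number. The proof rests on an alternative which can be decided on each block of periods.

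- The block has a *turnpike point*, through which every relevant path can be led at small cost. The problem then splits at this point.
- Or the block is covered by a few intervals, each carrying a coordinate of bounded variation. This coordinate can be eliminated, which lowers the dimension of the state.

Value losses and comparison with a turnpike come from growth theory [7, 10]. The simplices in Lemma 1 are barycentric spanners [1], and the induction on dimension was suggested by Simon's factorization forests [13].

Section 2 contains the algorithm and its properties, and Section 3 the application to planning. The proofs are in the Appendix.

## 2. The algorithm

Let $M\ge\max(T,4)$ and $L=\log_2M$. Let $f_1,\dots,f_T$ be convex on $[-M,M]^{2n}$ and $M$-Lipschitz in the Euclidean norm $|\cdot|$. We seek a path $x=(x_0,\dots,x_T)$ solving

$$\min\Big\{\sum_{t=1}^Tf_t(x_{t-1},x_t):\ x_t\in[-M,M]^n\Big\}\tag{2.1}$$

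to within $1/M$. Other boxes and accuracies are obtained by rescaling. Prescribed end states can be substituted into $f_1$ and $f_T$.

There are $T$ processors with a common memory. In one *step*, processor $t$ performs one operation on real numbers (arithmetic, square root or comparison), or requests one value of $f_t$ with a prescribed error. The requests of one step can be served by two sweeps, one for odd and one for even $t$.

**THEOREM 2.1.** *For every $n\ge0$ and $\eta>0$ there are $C=C(n,\eta)$ and a deterministic algorithm which solves (2.1) in at most $T^\eta L^C$ steps. It never requests an error smaller than $M^{-C}$.*

We say that $n$ *admits the exponent* $\alpha$ if this conclusion holds for $\eta=\alpha$. Theorem 2.1 follows from a recurrence.

**THEOREM 2.2.** *For each $n\ge1$ there are $\nu>0$ and $K_0$ with the following property. Suppose that $n$ admits $\alpha>0$ and $n-1$ admits $\beta>0$. Then for $K_0\le K\le T$, Algorithm 3 below solves (2.1) in*

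$$\big((T/K)^\alpha+K^\nu T^\beta\big)L^{O(1)}$$

*steps, requesting errors no smaller than $M^{-O(1)}$.*

We fix the two solvers assumed in this theorem. Implied constants may depend on them and on $n$. Exponents of $K$, and the meaning of "$K$ is large", depend on $n$ only.

A number is *moderate* if it is bounded by $M^{O(1)}$. A *tolerance* is the reciprocal of a positive moderate number, and all evaluations are made to within tolerances. A function is *tame* if it is convex with a moderate Lipschitz constant.

A *short call* uses the solver for dimension $n$ on at most $\lceil T/K\rceil$ stages. A *reduced call* uses the solver for dimension $n-1$. In both, the boxes are moderate, the stage costs are tame, and each processor can evaluate its cost in $L^{O(1)}$ steps.

**LEMMA 1.** *Let $\phi$ be a sum of $m$ tame functions of $d$ variables, each depending on $O(1)$ of them, with $d,m$ moderate. Let $\delta$ be a tolerance. Each task below takes $(dm)^{O(1)}L^{O(1)}$ operations and evaluations, where the first exponent is absolute.*

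*(a) Minimize $\phi$ on a moderate box to within $\delta$.*

*(b) Suppose $\min\phi\le\lambda$ and $\{\phi\le\lambda+\delta\}$ lies in a known moderate box. Find a nondegenerate simplex $\Delta\subset\{\phi\le\lambda+\delta\}$ in which all points of $\{\phi\le\lambda\}$ have barycentric coordinates in $[-3,3]$.*

Put $\gamma=1/(8n+4)$. If $d\le2n$ and $c$ is the centroid of $\Delta$, then (b) gives

$$c+s(\xi-c)\in\Delta\qquad\text{for }\ \phi(\xi)\le\lambda,\ |s|\le\gamma .\tag{2.2}$$

Given upper estimates $\phi_j\ge\phi(\xi_j)$ of an $M'$-Lipschitz convex function on $\mathbb R^d$, their *envelope* is

$$\xi\mapsto\max_{|q|_\infty\le M'}\min_j\big(\phi_j+\langle q,\xi-\xi_j\rangle\big).$$

It is convex and at most $\phi_j$ at $\xi_j$. It majorizes $\phi$, as one sees by taking $q\in\partial\phi(\xi)$. For $d\le 2n$ and moderate $M'$ it is tame and can be evaluated by Lemma 1(a).

We subtract constants so that $|f_t(0)|\le1$, and extend $f_t$ to $\mathbb R^{2n}$ by minimizing $f_t(\xi')+M|\xi-\xi'|$ over $\xi'$ in the cube. The extension is convex and $M$-Lipschitz, and

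$$M|\xi|-M_0\le f_t(\xi)\le M|\xi|+1,\qquad M_0=2M^2\sqrt{2n}+1.\tag{2.3}$$

Projecting a path on the cube does not increase its cost, so we drop the constraints. By (2.3), paths of moderate cost have moderate states.

An interval $J=[s,s']$ consists of the stages $s+1,\dots,s'$. Let $V_J(\xi,\xi')$ be the least cost on $J$ with end states $\xi,\xi'$. This function is tame.

**LEMMA 2.** *Let $J$ have at most $\lceil T/K\rceil$ stages, let $\xi,\xi'$ be moderate, and let $\delta$ be a tolerance. Two short calls and $L^{O(1)}$ further steps give a path from $\xi$ to $\xi'$ and affine functions $p_t$ with moderate coefficients such that*

$$f_t(w,w')\ge p_t(w')-p_{t-1}(w)\qquad\text{for all }w,w'\text{ and all stages of }J,$$

*and the cost of the path is at most $p_{s'}(\xi')-p_s(\xi)+\delta$.*

We call the $p_t$ *prices*.

Divide the horizon into $K$ nonempty blocks $I_i$ of at most $\lceil T/K\rceil$ stages. For the states $y=(y_0,\dots,y_K)$ at their ends put

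$$V(y)=\sum_iV_{I_i}(y_{i-1},y_i),\qquad V^*=\min V,\qquad S(\tau)=\{y:V(y)\le V^*+\tau\}.$$

The algorithm halves $\tau$ repeatedly, starting from a moderate value and stopping at order $1/M$. It maintains a point $\bar y$ and a centred ellipsoid $\mathcal E$ with

$$\bar y+\mathcal E\subset S(\tau)\subset\bar y+\rho\,\mathcal E,\qquad \rho=K^3.\tag{2.4}$$

The axes of $\mathcal E$ and their reciprocals are moderate, by (2.3) and the Lipschitz continuity of $V$. The other parameters are

$$\theta=\frac1{56K},\quad H=\lceil\ln^2K\rceil,\quad Q=4H^3,\quad r=\lceil2Q\ln T\rceil,\quad \kappa=\Big(1-\frac\gamma2\Big)^H,\quad E_0=\frac{\theta\tau}{48H}.$$

Consider one block. Write $\partial x$ for the pair of end states of a path on it, and $\bar v$ for the corresponding part of $\bar y$. Let $\|\cdot\|$ be the norm on end pairs whose unit ball is the projection of $\mathcal E$.

Lemma 2 with $\delta=E_0/2$ gives a path $\bar x$ with $\partial\bar x=\bar v$, and prices $p_t$. Define the *losses*

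$$g_t(w,w')=f_t(w,w')-p_t(w')+p_{t-1}(w)\ge0 .$$

Let $G_J(x)$ be the total loss of $x$ on $J$, and $W_J$ the least loss on $J$ with given end states. We omit the index for the whole block. Thus $G(\bar x)\le E_0/2$, and $W_J-V_J$ is a known affine function. The *size* of a path is

$$N(x)=\max\{\|\partial x-\bar v\|,\ G(x)/(4\tau)\}.$$

An end pair is *relevant* if it belongs to a path of size at most $\rho$. A tame function $\widetilde W\ge W$ is a *substitute* if for every relevant $v$ there is $\tilde v$ with

$$\|\tilde v-v\|\le\theta/2,\qquad \widetilde W(\tilde v)\le W(v)+\theta\tau.\tag{2.5}$$

A *slow coordinate* on an interval $J$ consists of two paths $a,b$ on the whole block, of size at most $4\rho$, and affine functions $\zeta_t$, $t\in J$, with moderate coefficients. We require $\zeta_t(a_t)=0$, $\zeta_t(b_t)=1$ and

$$\operatorname{var}_J\zeta(x):=\sum_{\text{stages }t\text{ of }J}|\zeta_t(x_t)-\zeta_{t-1}(x_{t-1})|\le K^9\qquad\text{whenever }N(x)\le4\rho .\tag{2.6}$$

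**Algorithm 1** (search for a turnpike point in a block).

*Step 0.* Declare all stages uncovered.

*Step 1.* If fewer than $Q$ stages are uncovered, stop: the block is *covered*. Otherwise divide it into $Q$ consecutive *cells*, each containing at least the fraction $1/(2Q)$ of the uncovered stages. Group the cells into $2H^2$ consecutive *windows* of $2H$ cells.

*Step 2.* For every window $U$ and every *level* $E=2^jE_0\le\rho\tau$, $j\ge0$, put

$$\psi(x)=\max\{N(x)/(2\rho),\ G_U(x)/E\}.$$

For each end $t$ of a cell of $U$, apply Lemma 1(b) to $\xi\mapsto\min\{\psi(x):x_t=\xi\}$ with $\lambda=1$, $\delta=1/2$. Let $\Delta_t$ be the simplex, $c_t$ its centroid, and $\Delta'_t=(c_t+\Delta_t)/2$. Through each vertex of $\Delta_t$ find a path with $\psi\le2$. Let $e_{U,E,t}$ be the mean of these paths.

*Step 3.* For all $U,E$, each cell $[s,s']$ of $U$, and all vertices $\xi$ of $\Delta'_s$ and $\xi'$ of $\Delta'_{s'}$, apply Lemma 2 with $\delta=E$. Subtract $p_t$ from the resulting prices and call the differences $z_t$. If in some case

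$$z_{s'}(\xi')-z_s(\xi)>5E,\tag{2.7}$$

choose one such case, construct a slow coordinate on its cell by Lemma 3, declare the stages of the cell covered, and go to Step 1.

*Step 4.* Let $R$ be the number of paths $e_{U,E,t}$ from the last execution of Step 2, and put

$$\Pi x=(1-R\kappa)x+\kappa\sum e_{U,E,t}.$$

Let $t_*$ be the time separating the two middle windows. Define $\widetilde W(v)$ as the least loss of a path with $\partial x=v$ and $x_{t_*}=(\Pi\bar x)_{t_*}$. Stop: the block is *pinned*.

*Comment.* In a pinned block, $\widetilde W$ is the sum of a function of the left end state and a function of the right one. Each is evaluated by one short call.

**LEMMA 3.** *If (2.7) holds, a slow coordinate on the cell can be constructed in $L^{O(1)}$ steps. Algorithm 1 constructs at most $r$ slow coordinates and uses $L^{O(1)}$ short calls and further steps.*

**LEMMA 4.** *The function $\widetilde W$ of a pinned block is a substitute.*

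A covered block can be divided into $O(r+Q)$ *pieces*, each of which is a single stage or lies in the interval of a slow coordinate. Assign such a coordinate to every longer piece. Pieces later cut from it inherit the coordinate.

For a path $x$ we introduce real *shifts* $\sigma_t$, which are zero on pieces of one stage. On a longer piece $P=[s,s']$ with coordinate $(a,b,\zeta)$, put $u=b-a$ and

$$\tilde g_t=g_t(x_{t-1}+\sigma_tu_{t-1},\ x_t+\sigma_tu_t),$$

$$\omega_P=\operatorname{var}_P\zeta(x)+\max_{s<t\le s'}|\zeta_{t-1}(x_{t-1})+\sigma_t-\zeta_s(x_s)|.$$

On a piece of one stage put $\tilde g_t=g_t(x_{t-1},x_t)$ and $\omega_P=0$. Then $|\sigma_t|\le\omega_P$ on $P$. For an end pair $v^0$ define

$$\Psi(x,\sigma)=\sum_t\tilde g_t+\mu\sum_P\omega_P+\frac{40\rho\tau}{\theta}\Big(\|\partial x-v^0\|-\frac\theta8\Big)_+,\qquad \mu=\frac{\theta\tau}{8rK^9}.\tag{2.8}$$

Finally, let $\chi=\theta/(128r\rho)$ and $\Omega=5\rho\tau/\mu$.

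**Algorithm 2** (tabulation of a covered block).

*Step 0.* Choose a $\theta/8$-net of $O((\rho/\theta)^{2n})$ points in the ball $\|v-\bar v\|\le\rho$. Perform Steps 1–3 for each point $v^0$ of the net.

*Step 1.* Take the initial division into pieces.

*Step 2.* Repeat the following $\lceil4\Omega\lceil\log_2T\rceil/\chi\rceil$ times. Minimize $\Psi$ to within $\theta\tau/4$, and estimate the attained value from above to within $\theta\tau/4$. If the estimate exceeds $5\rho\tau$, abandon $v^0$. Otherwise halve every piece with $\omega_P>\chi/4$.

*Step 3.* Let $(x,\sigma)$ be the mean of the solutions found. Put

$$x^\#=x+\chi\sum_k\big(\tfrac12(a^k+b^k)-x\big),$$

where $k$ runs over the slow coordinates. Record $\partial x^\#$ and an upper estimate of $G(x^\#)$ with error at most $\theta\tau/4$.

*Step 4.* Let $\widetilde W$ be the envelope of the records, viewed as upper estimates of $W$.

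**LEMMA 5.** *Algorithm 2 produces a substitute. It uses $K^{O(1)}L^{O(1)}$ reduced calls and further steps, and no short calls.*

Let $W_i$ be the function $W$ of the block $I_i$. Then $V=\ell+\sum_iW_i$ with a known affine function $\ell$. Put

$$\widetilde V=\ell+\sum_i\widetilde W_i\ \ge\ V.$$

Divide $y_0,\dots,y_K$ into *groups*, namely maximal runs joined by covered blocks. Since the substitutes of pinned blocks split, $\widetilde V$ is a sum of functions of separate groups. Each has the form

$$\Phi=A(\xi)+B.$$

Here $\xi$ consists of the first and last states of the group, and $A$ comes from the adjacent pinned blocks, of which there are at most two. The term $B$ is a sum of envelopes and affine functions, so its evaluation needs no calls.

**Algorithm 3** (the main algorithm).

*Step 0.* Set $\tau=3TM_0$ and $\bar y=0$. Let $\mathcal E$ be the ball of radius $TM_0/(2M\sqrt{K+1})$.

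*Step 1.* If $\tau\le1/(2M)$, join the states $\bar y_i$ by paths optimal to within $1/(2MK)$, project on the cube, and stop.

*Step 2.* In all blocks simultaneously, compute $\bar x$ and the prices and run Algorithm 1. In the covered blocks run Algorithm 2.

*Step 3.* Set $\delta=\tau/(56(K+1))$. In all groups simultaneously, let $\phi(\xi)$ be the minimum of $\Phi$ for fixed $\xi$. Apply Lemma 1(b) to $\phi$ with this $\delta$ and with $\delta\le\lambda-\min\phi\le2\delta$. Estimate $A$ from above to within $\delta$ at the vertices, and replace $A$ by the envelope of these estimates. This turns $\widetilde V$ into a function $\overline V\ge\widetilde V$.

*Step 4.* Apply Lemma 1(b) to $\overline V$ in dimension $d=n(K+1)$, with tolerance $\tau/16$ and with $\tau/8\le\lambda-\min\overline V\le3\tau/16$. Let the new $\bar y$ be the centroid. Let the new $\mathcal E$ consist of the displacements which change the vector of barycentric coordinates by at most $1/(d+1)$ in Euclidean norm. Halve $\tau$ and go to Step 1.

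**LEMMA 6.** *Relation (2.4) holds at every execution of Step 1 of Algorithm 3.*

## 3. The planning model

Controls and constraints can be included by a penalty. Consider the problem

$$\min\sum_{t=1}^Tc_t(x_{t-1},u_t,x_t)\quad\text{subject to}\quad h_t(x_{t-1},u_t,x_t)\le0,\tag{3.1}$$

with $x_t\in[-M,M]^n$ and $u_t\in[-M,M]^m$. Several constraints in one period are combined by taking their maximum. Processor $t$ can evaluate $c_t$ and $h_t$.

**THEOREM 3.1.** *Fix $n,m$ and $\eta>0$. Suppose that $c_t,h_t$ are convex and $M$-Lipschitz on the cube, with $M\ge4$, and that (3.1) is feasible with value $c^*$. For $0<\varepsilon<1$ one can find a plan with*

$$\sum_tc_t\le c^*+\varepsilon,\qquad \sum_t(h_t)_+\le\varepsilon$$

*in $T^\eta\big(\log_2(TM/\varepsilon)\big)^C$ steps, where $C=C(n,m,\eta)$.*

No constraint qualification is required. The theorem covers bounded staircase linear programs with a fixed number of variables and constraints per period. It also covers the following discrete-time form of the model of [5, 14].

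For $n$ sectors let $k,l,\delta,q,c$ denote capital, labour, investment, output and consumption. We maximize

$$\sum_te^{-\lambda t}\sum_ia_ic_{it}^{\,b_i},\qquad a_i\ge0,\quad 0<b_i\le1,$$

for given initial and terminal capital, subject to

$$q_{it}\le Y_{it}(k_{i,t-1},l_{it}),\qquad c_t=(I-A)q_t-B\delta_t,\qquad \sum_il_{it}=\bar l_t,$$

$$k_{it}\le(1-h_i)k_{i,t-1}+\Gamma_i(k_{i,t-1},\delta_{it}).$$

Here $A$ and $B$ are the input and capital coefficient matrices. The $Y_{it}$ are CES functions with returns to scale at most one. The function $\Gamma_i$ is either $\delta$ or the absorptive capacity function

$$\mu_ik\Big[1-\Big(1+\frac{\epsilon_i\delta}{\mu_ik}\Big)^{-1/\epsilon_i}\Big],\qquad \mu_i,\epsilon_i>0.$$

All these functions are concave. Unlike [14], we allow idle capacity and disposal of capital, which makes the problem convex. The variables are confined to boxes in the nonnegative orthant, with capital, labour and consumption bounded away from zero, so that the functions are Lipschitz. Since $M$ must bound the data, a model with exponential growth should be stated in detrended units.

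## 4. Conclusion

For a fixed number of state variables, both the parallel time and the number of sweeps needed for convex planning grow more slowly than any power of the horizon, at any accuracy and data bounds polynomial in $T$. The total work is $T^{1+\eta}$ times a polylogarithmic factor.

The constant $C(n,\eta)$ given by the proof is very large, and we make no claim of practical efficiency. The theorem says nothing about dimensions growing with $T$, or about scenario trees. Whether the factor $T^\eta$ can be replaced by a power of $\log T$ remains open.

## Appendix

**Proof of Lemma 1.** In one variable, evaluate the function with error $\delta'$ at the two trisection points. Discard the outer third on the side of the larger estimate. By convexity, the minimum over the remaining interval increases by at most $2\delta'$. Thus $O(L)$ iterations suffice. Partial minima over boxes are tame, so nesting this search proves (a) in fixed dimension.

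For a summand $\phi_i$ and a point $\xi$ of the box, minimize

$$q\mapsto\max_{\xi'\text{ in the box}}\big(\langle q,\xi'-\xi\rangle-\phi_i(\xi')\big)$$

over a moderate box containing a subgradient. This is a problem of fixed dimension with minimum $-\phi_i(\xi)$, and an approximate minimizer is an approximate subgradient.

Now use the ellipsoid method [8]. Given $\delta'$-accurate values and $\delta'$-subgradients of a convex function of oscillation at most $D$ on a box, it finds a $4\delta'$-minimizer in $O(d^2\log(2+dD/\delta'))$ iterations, each of polynomial cost in $d$. This proves (a).

For (b), start with a simplex of volume $M^{-O(d)}$ near an approximate minimizer. For each barycentric coordinate $\lambda_j$ and each sign, minimize

$$\max\{(\phi-\lambda)/\delta,\ 3\pm\lambda_j\}$$

to within $1/4$, and evaluate the result to within $1/4$. If the estimate is at most $1/2$, replace vertex $j$ by the point found. This point lies in $\{\phi\le\lambda+\delta\}$, and the volume at least doubles. Hence there are $O(dL)$ replacements.

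The coefficients of $\lambda_j$ remain bounded by $M^{O(d)}$. They affect the number of ellipsoid iterations, but not the precision required of $\phi$. When no replacement is made, all the minima are positive, which proves (b). ∎

**Proof of Lemma 2.** One short call gives a nearly optimal path. Let $x^*$ be an optimal path. For a moderate $R'$, large enough to bound its states, put

$$f_t^\circ(q,q')=\max_{|w|_\infty,|w'|_\infty\le R'}\big(\langle q',w'\rangle-\langle q,w\rangle-f_t(w,w')\big).$$

These functions are tame and can be evaluated by Lemma 1(a). The second call minimizes

$$\sum_tf_t^\circ(q_{t-1},q_t)+\langle q_s,\xi\rangle-\langle q_{s'},\xi'\rangle\qquad\text{over }|q_t|_\infty\le M.$$

The minimum is $-V_J(\xi,\xi')$. Indeed, substituting $x^*$ gives a lower bound, and it is attained by multipliers with $(-q_{t-1},q_t)\in\partial f_t(x^*_{t-1},x^*_t)$.

Using upper estimates of $f_t^\circ$, we obtain affine functions $l_t$ with slopes $(-q_{t-1},q_t)$. They satisfy $l_t\le f_t$ on the cube of radius $R'$, and the sum of $f_t-l_t$ along $x^*$ is at most $\delta/4$.

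It remains to make the inequalities global. We have $f_t(0)-l_t(0)\le M_1$, where $M_1$ is moderate and independent of $R'$. With $\vartheta=M_1/R'\le1$, convexity along rays gives $f_t\ge l_t-\vartheta|\cdot|$ everywhere. Combining this with (2.3), with weights $1-\vartheta$ and $\vartheta$, gives

$$f_t\ge(1-\vartheta)l_t-\vartheta M_0 .$$

For a large moderate $R'$, this changes the sum along $x^*$ by at most $\delta/4$. Partial sums of the constant terms put these minorants in the form $p_t(w')-p_{t-1}(w)$. ∎

**Proof of Lemma 3.** Put $\Lambda=16\rho\tau/E_0=O(HK^4)$. For every window and level,

$$\psi(\bar x)\le\tfrac12,\qquad \psi(x)\le\Lambda\quad\text{if }N(x)\le4\rho.\tag{A.1}$$

Suppose (2.7) holds on $J=[s,s']$. Add a common constant to the $z_t$ so that $z_s(c_s)=0$. For every path,

$$z_t(x_t)-z_{t-1}(x_{t-1})\le g_t(x_{t-1},x_t).\tag{A.2}$$

Among the paths found in Step 2, let $a$ pass through a vertex minimizing $z_s$ on $\Delta_s$. Let $b$ pass through a vertex maximizing $z_{s'}$ on $\Delta_{s'}$. Both have size at most $4\rho$ and loss at most $2E$ on $J$. Put

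$$D=z_{s'}(b_{s'})-z_s(a_s),\qquad D_1=-z_s(a_s),\qquad D_2=z_{s'}(b_{s'})-z_{s'}(c_{s'}).$$

The numbers $D_1,D_2$ are nonnegative. Since $\xi,\xi'$ lie in the half-size simplices, (2.7) gives

$$D\ge5E+\tfrac12(D_1+D_2).$$

In particular $|z_{s'}(c_{s'})|=|D-D_1-D_2|\le D$. By (A.2), for every $t\in J$,

$$B_t:=z_t(b_t)-z_t(a_t)\ge D-4E\ge D/5.\tag{A.3}$$

For a sequence on $J$, let $[\![\cdot]\!]$ be its maximum modulus plus its total variation. This norm is submultiplicative. If $\psi(x)\le1$, then (2.2) gives

$$|z_s(x_s)|\le D_1/\gamma,\qquad |z_{s'}(x_{s'})-z_{s'}(c_{s'})|\le D_2/\gamma .$$

By (A.2), the positive increments of $z_t(x_t)$ sum to at most $E$. Hence $[\![z(x)]\!]=O(D)$.

If $N(x)\le4\rho$, then by (A.1) both $\bar x$ and $\bar x+(x-\bar x)/(2\Lambda)$ satisfy $\psi\le1$. Since the $z_t$ are affine, $[\![z(x)]\!]=O(\Lambda D)$. This applies to $a$ and $b$, so (A.3) gives $[\![1/B]\!]=O(\Lambda/D)$.

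Define

$$\zeta_t=\big(z_t-z_t(a_t)\big)/B_t.$$

Its coefficients are moderate because $B_t\ge E_0$. For $N(x)\le4\rho$ its variation is $O(\Lambda^2)$, which is at most $K^9$ for large $K$. This is the required slow coordinate.

Each repetition of Algorithm 1 removes the fraction $1/(2Q)$ of the uncovered stages, so at most $r$ coordinates are constructed. There are $L^{O(1)}$ windows, levels and cells.

To evaluate the function in Step 2, we minimize over the states at the ends of the block and of the window. This is a problem of fixed dimension involving at most four functions $W_J$. The necessary boxes are moderate by (2.3), since moderate size implies moderate end states and cost. Lemmas 1 and 2 now give the stated count. ∎

**Proof of Lemma 4.** Since (2.7) never holds in the last pass, convexity gives

$$W_{[s,s']}\le6E\qquad\text{on }\Delta'_s\times\Delta'_{s'}\tag{A.4}$$

for every window, level and cell. The number $R$ is polylogarithmic in $K$, whereas $\kappa$ decreases faster than any power of $K$. For large $K$ we therefore have $R\kappa\le1/(2\Lambda)$.

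Every $e_{U,E,t}$ has size at most $4\rho$. Consequently, for every interval $J$ and every $x$ with $N(x)\le\rho$,

$$G_J(\Pi x)\le G_J(x)+R\kappa\,G_J(\bar e),\qquad R\kappa\,G(\bar e)\le E_0/2,\qquad \|\partial\Pi x-\partial x\|\le\theta/2,\tag{A.5}$$

where $\bar e$ is the mean of the $e_{U,E,t}$.

*Joining two paths.* Fix $U,E$, and let $t_0<\dots<t_{2H}$ be the ends of the cells of $U$. We claim that if $\psi(x),\psi(x')\le1/2$, then

$$W_U\big((\Pi x)_{t_0},(\Pi x')_{t_{2H}}\big)\le12HE.\tag{A.6}$$

Write $\Pi x=(1-\kappa)w+\kappa e_{U,E,t_0}$. The path $w$ is a convex combination of $x$ and the other paths $e$, the latter having total weight at most $R\kappa$. Thus $\psi(w)\le1$ by (A.1).

For $0\le j\le H$ put

$$s_j=(1-\gamma/2)^{H-j},\qquad \xi_j=(1-s_j)w_{t_j}+s_jc_{t_j}.$$

Then $\xi_0=(\Pi x)_{t_0}$ and $\xi_H=c_{t_H}$. Moreover,

$$(\xi_{j-1},\xi_j)=(1-s_j)(w_{t_{j-1}},w_{t_j})+s_j\Big(c_{t_{j-1}}+\frac\gamma2(w_{t_{j-1}}-c_{t_{j-1}}),\ c_{t_j}\Big).$$

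The last pair belongs to $\Delta'_{t_{j-1}}\times\Delta'_{t_j}$ by (2.2). By (A.4) and convexity, $\xi_{j-1}$ can be joined to $\xi_j$ with loss at most $6E$. The same construction, run backwards from $t_{2H}$, joins $c_{t_H}$ to $(\Pi x')_{t_{2H}}$. This proves (A.6).

*Choice of the windows.* Let $v$ be relevant, and let $x$ be an optimal path with $\partial x=v$. Pair the windows symmetrically about $t_*$, and number the pairs $1,\dots,H^2$ from the outside inwards. Let $q_i$ be $\theta\tau/2$ plus the loss of $x$ on all pairs with numbers at least $i$.

We have $q_1\le5\rho\tau$ and $q_{H^2+1}=\theta\tau/2$. For large $K$, also $5\rho e^{-H/96}<\theta/2$. Hence some $i\le H^2$ satisfies

$$q_i-q_{i+1}\le q_i/(96H).$$

Choose the level $E$ with $q_i/(48H)<E\le q_i/(24H)$. In both windows of pair $i$ we then have $\psi(x)\le1/2$ and $\psi(\bar x)\le1/2$.

Form a path which follows $\Pi x$ outside this pair, follows $\Pi\bar x$ between its two windows, and crosses them by (A.6). It passes through $(\Pi\bar x)_{t_*}$. By (A.5) and (A.6), its loss is at most

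$$\Big(G(x)-q_i+\frac{\theta\tau}2+\frac{E_0}2\Big)+24HE+E_0\le W(v)+\theta\tau .$$

Its end pair is $\partial\Pi x$, so (2.5) holds. ∎

**Proof of Lemma 5.** *Minimization of $\Psi$.* For a piece $P=[s,s']$ of at least two stages, let $Y_P(\xi,\xi')$ be the minimum of

$$\sum_{t=s+1}^{s'}\tilde g_t+\mu\omega_P$$

with given end states. This is a partial minimum of a tame function, so it is tame. For moderate end states, its minimizers are moderate. Indeed, $\tilde g_t\ge0$ bounds $\omega_P$, hence the shifts, and then (2.3) bounds the states.

Write $x_t=a_t+\zeta_t(x_t)u_t+w_t$. The vector $w_t$ lies in the kernel of the linear part of $\zeta_t$, which we identify isometrically with $\mathbb R^{n-1}$. Introduce

$$l_t=\zeta_{t-1}(x_{t-1})+\sigma_t,\qquad d_t=\zeta_t(x_t)-\zeta_{t-1}(x_{t-1}).$$

Then $Y_P$ is the minimum of

$$\mu\omega+\sum_t\Big[g_t\big(a_{t-1}+l_tu_{t-1}+w_{t-1},\ a_t+(l_t+d_t)u_t+w_t\big)+\mu|d_t|\Big],$$

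where $w_s,w_{s'}$ are given and

$$|l_t-\zeta_s(\xi)|\le\omega,\qquad \sum_td_t=\zeta_{s'}(\xi')-\zeta_s(\xi).\tag{A.7}$$

Restrict the variables to moderate boxes containing the minimizers. Take the bound on $|d_t|$ to exceed the modulus of the right side of the equation by at least one. The minimum for fixed $\omega$ is tame in $\omega$, so we may search over $\omega$ by Lemma 1(a).

For fixed $\omega$, drop the equation in (A.7) and add $-\lambda\sum d_t$ to the objective. Minimizing over $(l_t,d_t)$ within each stage leaves a tame function of $(w_{t-1},w_t)$. One reduced call therefore gives an approximate minimizer.

For sufficiently large moderate $|\lambda|$, all the $d_t$ lie near their upper or lower bounds, according to the sign of $\lambda$. Bisection in $\lambda$ takes $O(L)$ calls to produce two approximate minimizers whose multipliers differ by a tolerance, and whose sums $\sum d_t$ lie on opposite sides of the required value. Take the convex combination which satisfies the equation. It approximately minimizes the Lagrangian for either multiplier, so it is approximately optimal.

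Thus $Y_P$ and an approximate minimizer cost $L^{O(1)}$ reduced calls. For a single stage put $Y_P=g_t$. The minimum of $\Psi$ is the minimum of the sum of the $Y_P$ and the last term of (2.8), and Lemma 1(a) applies.

Unless $v^0$ is abandoned, each solution has $\sum_P\omega_P\le\Omega$. Each repetition therefore halves at most $4\Omega/\chi$ pieces. The numbers of pieces, repetitions and net points are all $K^{O(1)}L^{O(1)}$, which proves the cost bound.

*Accuracy.* Let $v$ be relevant and $\|v-v^0\|\le\theta/8$. An optimal path with end pair $v$ and zero shifts has $\sum_P\omega_P\le2rK^9$ for every division, by (2.6). Thus every solution found satisfies

$$\Psi\le W(v)+\theta\tau/2,$$

and $v^0$ is not abandoned.

The first and last terms of (2.8) are convex and nonnegative, and they do not depend on the division. For the mean solution we obtain

$$\sum_t\tilde g_t\le W(v)+\theta\tau/2,\qquad \|\partial x-v^0\|\le\theta/4.$$

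A given stage lies in a piece with $\omega_P>\chi/4$ in at most $\lceil\log_2T\rceil$ repetitions, since that piece is then halved. Its shift never exceeds $\Omega$ in modulus. The mean shift therefore satisfies $|\sigma_t|\le\chi/2$.

Let $r'\le r$ be the number of slow coordinates, and put $m^k=(a^k+b^k)/2$. If the stage $t$ has coordinate $k$, then at both its ends

$$x^\#=(1-r'\chi)(x+\sigma_tu^k)+\chi\Big(m^k-\frac{(1-r'\chi)\sigma_t}{\chi}u^k\Big)+\chi\sum_{j\ne k}m^j .$$

The expression in the large parentheses lies between $a^k$ and $b^k$. Stages without a coordinate have $\sigma_t=0$. By convexity and $g_t\ge0$,

$$G(x^\#)\le\sum_t\tilde g_t+\chi\sum_k\big(G(a^k)+G(b^k)\big)\le W(v)+\frac{\theta\tau}2+32r\chi\rho\tau=W(v)+\frac{3\theta\tau}4 .$$

Also $\|\partial x^\#-\partial x\|\le6r\chi\rho\le\theta/16$. Hence the record for $v^0$ satisfies (2.5), and so does the envelope. ∎

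**Proof of Lemma 6.** By (2.3),

$$M\max_i|y_i|-TM_0\le V(y)\le2M\sum_i|y_i|+T .$$

Initially, therefore, $S(\tau)$ contains $\mathcal E$ and is contained in $10(K+1)\mathcal E$. This gives (2.4) for large $K$.

Assume (2.4) at the start of an iteration. Since $\sum_iW_i(\bar y)\le KE_0/2\le\tau$, we have $\ell(\bar y)\ge V^*-\tau$. For $h\in\mathcal E$ we have $\ell(\bar y\pm h)\le V^*+\tau$. Hence

$$|\ell(\bar y+h)-\ell(\bar y)|\le2\tau .$$

It follows that $\sum_iW_i\le4\tau$ on $\bar y+\mathcal E$, and $\sum_iW_i\le4\rho\tau$ on $S(\tau)$. So every point of $S(\tau)$ has relevant end pairs, and in each block $W\le4\tau$ on the unit ball about $\bar v$.

By (2.5), every point of this ball is within distance $1/2$ of the closed convex set $\{\widetilde W\le5\tau\}$. Comparing support functions shows that this set contains the ball of radius $1/2$ about $\bar v$.

For relevant $v$, take $\tilde v$ from (2.5) and write

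$$\bar v+(1-\theta)(v-\bar v)=(1-\theta)\tilde v+\theta(\bar v+h),\qquad h=(1-\theta)(v-\tilde v)/\theta .$$

Since $\|h\|\le1/2$, the value of $\widetilde W$ at this point is at most $(1-\theta)W(v)+6\theta\tau$. Sum over the blocks and use $\ell(\bar y)\le V^*+\tau$. For $y\in S(\tau)$ this gives

$$\widetilde V\big(\bar y+(1-\theta)(y-\bar y)\big)\le V(y)+7K\theta\tau=V(y)+\tau/8.\tag{A.8}$$

In particular $V^*\le\min\widetilde V\le V^*+\tau/8$. Shrinking towards a minimizer of $\widetilde V$, we see that

$$Z=\{\widetilde V\le\min\widetilde V+\delta\}$$

contains a homothetic copy of $S(\tau)$ with ratio at least $\delta/(4\tau)=1/(224(K+1))$.

Consider one group. The optimality condition for $\Phi=A+B$ gives an affine function $l(\xi)$ for which

$$A_0=A-l\ge0,\qquad B_0=B+l-\min\Phi\ge0 .$$

Complete each vertex found in Step 3 by optimal interior states. At the resulting points, $A_0+B_0\le3\delta$. Let $y^0$ be their mean.

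If $\Phi(y)\le\min\Phi+\delta$, then by (2.2) the end states of $y^0+\gamma(y-y^0)$ lie in the simplex. On the simplex, the envelope replacing $A$ is at most $l+4\delta$. At the same point $B_0\le3\delta$, by convexity. So the modified function of the group is at most $\min\Phi+7\delta$ there.

There are at most $K+1$ groups. Consequently, on a homothetic copy of $Z$ with ratio $\gamma$,

$$\overline V\le\min\widetilde V+\tau/8\le\min\overline V+\tau/8 .$$

This also shows that $\min\overline V\le V^*+\tau/4$.

The simplex of Step 4 therefore lies in $S(\tau/2)$, and it contains the new $\bar y+\mathcal E$. A copy of $S(\tau)$ with ratio at least $\gamma/(224(K+1))$ has barycentric coordinates in $[-3,3]$. Thus the coordinates of any two points of $S(\tau/2)$ differ by $O(K)$, and

$$S(\tau/2)\subset\bar y+O\big(K(d+1)^{3/2}\big)\mathcal E\subset\bar y+K^3\mathcal E$$

for large $K$. ∎

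**Proof of Theorem 2.2.** By Lemma 6, the output has error at most $1/M$. There are $O(L)$ iterations.

In Step 2 the blocks use disjoint sets of processors. By Lemmas 2, 3 and 5, each uses $L^{O(1)}$ short calls and $K^{O(1)}L^{O(1)}$ reduced calls and further steps. Sums and partial sums along a block take $O(L)$ steps.

In Step 3 the function $\phi$ has at most $2n$ variables, so it is evaluated $L^{O(1)}$ times. Each evaluation takes at most two short calls for $A$, and $K^{O(1)}L^{O(1)}$ operations to minimize $B$. Each half of a pinned block belongs to one group only, so the groups work simultaneously. Step 4 needs no calls and takes $K^{O(1)}L^{O(1)}$ operations. The boxes used in these two steps are moderate, because $\overline V\ge\widetilde V\ge V$ and all three functions are tame with moderate values at $\bar y$.

A short call takes $(T/K)^\alpha L^{O(1)}$ steps, and a reduced call takes $T^\beta L^{O(1)}$. All tolerances are reciprocals of moderate numbers. This gives both assertions. ∎

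**Proof of Theorem 2.1.** We use induction on $n$, the case $n=0$ being trivial. By Lemma 1(a), the dimension $n$ admits some finite exponent. Let $\alpha_*$ be the infimum of the exponents it admits, and suppose $\alpha_*>0$.

Put

$$s=\min\{1/2,\ \alpha_*/(2\nu)\},\qquad K=\lceil T^s\rceil,\qquad \beta=\alpha_*/4 .$$

By induction, $n-1$ admits $\beta$. The horizons with $K<K_0$ are bounded and are handled by Lemma 1(a). Theorem 2.2 shows that whenever $n$ admits $\alpha$, it also admits

$$\max\{(1-s)\alpha,\ 3\alpha_*/4\}.$$

For $\alpha$ close to $\alpha_*$ this is smaller than $\alpha_*$, a contradiction. Hence $n$ admits every positive exponent. ∎

**Proof of Theorem 3.1.** The total cost varies by at most $D=2TM^2\sqrt{2n+m}$ on the cube. Apply Theorem 2.1, after rescaling, to

$$f_t(x,x')=\min_u\Big[c_t(x,u,x')+\frac{D+1}{\varepsilon}\big(h_t(x,u,x')\big)_+\Big].$$

Lemma 1(a) evaluates these functions and recovers the controls. We obtain a plan whose cost plus penalty is at most $c^*+\varepsilon$. Its cost is at least $c^*-D$, so its total violation is at most $\varepsilon(D+\varepsilon)/(D+1)\le\varepsilon$. ∎
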